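# Minimax estimation of the distribution of a bounded Cox arrival rate via bin-width extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal distribution of a photon arrival rate tells us whether a molecule has discrete brightness levels or a continuum of them. We determine how well this distribution can be estimated from one long Cox process record of length $T$. The rate is assumed stationary and bounded by a known $\mu$. After division by $\mu$, its autocovariance has at most a linear cusp, and its dependence decays at least like $t^{-H}$ for some $0<H<1$. For $(\log T)^3\le\mu\le T^H$, the minimax mean integrated square error for the distribution function has order $\{\mu\log T\}^{-1/4}$. It improves to $\{\mu(\log T)^2\}^{-1/4}$ when the rate is a function of a reversible Markov process. When the hidden generator satisfies a sector condition of half-angle $\theta\pi/2$, the order is $\{\mu(\log T)^{2-\theta}\}^{-1/4}$, so the exponent varies continuously with the departure from detailed balance. We also find the order for all smaller $\mu\ge1$, give an estimator that attains it without knowing $\theta$, and obtain the separation at which a dominant level can be told from a continuum.

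## 1. Introduction

A doubly stochastic Poisson process, or Cox process, is a point process $N$ that is Poisson given a random arrival rate $\lambda(t)$. In single-molecule fluorescence experiments the points are photons, and the rate changes with the conformation of the molecule.

Zhang and Kou (2010) developed kernel estimates of $\lambda(t)$ and of its autocovariance function (ACF) for such data, where arrival rates are large and the ACF has a cusp at zero. In their application they asked whether a protein occupies a few conformations or many, and answered from plots of the estimated rate and the decay of the ACF. That question also concerns a third object, which they did not estimate: the marginal distribution of $\lambda(t)$. In this article we ask how finely a photon record determines it.

Experimentalists study this distribution through histograms of binned counts [Chen et al. (1999); Kask et al. (1999)]. The effect of the bin width has been analyzed within physical models [Palo et al. (2000); Perroud, Huang and Zare (2005)]. Statisticians have found optimal rates for Poisson mixtures in which each count has its own constant, independently drawn rate [Hengartner (1997); Miao et al. (2021); Fathallah (2026)]. In a Cox process, however, the rate moves while the photons are being counted. Narrow bins are dominated by Poisson noise, and wide bins average the levels away. We know of no earlier minimax theory for this conflict.

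We find that the answer depends on how far the hidden dynamics are from equilibrium. Consider bounded rates satisfying the cusp and dependence conditions of Section 2, with $(\log T)^3\le\mu\le T^H$. The distribution of a fixed-bandwidth kernel estimate has worst-case risk at least of order $\mu^{-1/4}$, however long the record. The best procedure effectively multiplies the brightness $\mu$ by $\log T$. Under detailed balance it multiplies $\mu$ by $(\log T)^2$, and sector conditions give every power in between.

The upper bound comes from continuing the law of a bin average analytically in the bin width. The lower bound comes from rates whose level changes are timed by a stable subordinator. The index of the subordinator matches the angle of the sector.

Section 2 introduces the model and examines the kernel estimate. Section 3 constructs the extrapolation estimator. Section 4 gives the matching lower bound, and Section 5 concludes. All proofs are in the Appendix.

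## 2. Kernel estimation of the rate distribution

### 2.1. The model

We observe $N$ on $[0,T]$ and write $\lambda(t)=\mu X(t)$. Here $\mu\ge1$ is a known upper bound on the rate, rather than its mean. Let
$$C(t)=\operatorname{cov}(X(0),X(t)),\qquad F(x)=P(X(0)\le x).$$
An estimate $\hat F$ is judged by its mean integrated square error (MISE) $E\|\hat F-F\|^2$, with the norm taken in $L^2[0,1]$. The constants $L>0$, $K\ge1$ and $0<H<1$ are fixed throughout.

**Assumption 1.** The process $X$ is stationary and measurable, takes values in $[0,1]$, and satisfies $C(0)-C(t)\le L|t|$.

The inequality holds for some $L$ whenever $C'(0^+)$ is finite, as Zhang and Kou assume. It allows both jumps and diffusion. No smoothness is required of $F$.

Write $\bar X_I$ for the average of $X$ over an interval $I$, and $\bar X_t=\bar X_{[0,t]}$.

**Assumption 2.** If $\phi$ is 1-Lipschitz and $I,I'$ are intervals of a common length at most 1, at distance $s\ge1$, then
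$$|\operatorname{cov}(\phi(\bar X_I),\phi(\bar X_{I'}))|\le Ks^{-H}.$$

With a suitable $K$, this covers processes whose $\rho$-mixing coefficients are integrable. Since $H<1$, it also permits long-range dependence.

The last assumption is optional and depends on a parameter $0\le\theta<1$.

**Assumption 3.** We have $X(t)=g(Z(t))$, where $Z$ is a stationary Markov process with invariant law $\Pi$. Its transition operators $P_t$ extend to a holomorphic family $P_z$ of contractions of complex $L^2(\Pi)$ on the sector
$$\Sigma_\theta=\{z\ne0:\ |\arg z|<(1-\theta)\pi/2\}.$$

The state space, the dynamics and $g$ are all unknown. By the spectral theorem, a reversible process with a strongly continuous semigroup satisfies Assumption 3 with $\theta=0$. For a finite chain with generator $Q$, differentiating $\|e^{szQ}u\|^2$ in $s$ shows that the assumption is the usual sector condition
$$|\operatorname{Im}\langle Qu,u\rangle|\le\tan(\theta\pi/2)\operatorname{Re}\langle -Qu,u\rangle\quad\text{for all }u.\tag{2.1}$$
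Thus $\theta$ bounds the ratio of circulation to relaxation.

Let $\mathcal P_\theta$ be the class of processes satisfying Assumptions 1–3. Let $\mathcal P_1$ be the class satisfying only Assumptions 1 and 2. These classes increase with $\theta$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $L,K,H$.

### 2.2. The plug-in estimate

Let $f$ be a bounded density supported on $[-b,b]$. Given the arrival times $s_i$, the kernel estimate [Diggle (1985); Zhang and Kou (2010)] is
$$\hat\lambda_h(t)=\frac1h\sum_if\Big(\frac{s_i-t}h\Big).$$
It suggests estimating $F(x)$ by $\tilde F_h(x)$, the fraction of times in $[bh,T-bh]$ at which $\hat\lambda_h(t)\le\mu x$.

**Proposition 2.1.** *There is $c=c(f,L)>0$ such that, for all $\mu\ge1$ and all nonrandom $h$ with $0<2bh<T$,*
$$\sup_{\mathcal P_0}E\|\tilde F_h-F\|^2\ge c\mu^{-1/4}.$$

A longer record does not remove this error, even for reversible dynamics.

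## 3. Estimating the distribution by extrapolation

### 3.1. Extrapolation in the bin width

For an integer $r\ge1$ and $r<j\le2r$, define
$$q_j=\frac{2j}{(j+1)^2}\prod_{\substack{r<p\le2r\\p\ne j}}\frac{p+j}{p-j},\qquad w_j=\frac{q_j}{\sum_pq_p}.\tag{3.1}$$
For example, $r=2$ gives $w_3=75/11$ and $w_4=-64/11$.

**Lemma 3.1.** *The weights are well defined, sum to 1, and satisfy $\sum_j|w_j|\le e^{4r}$. Suppose that, on $\operatorname{Re}\zeta>0$, the function $\Psi$ is holomorphic, $v$ is bounded and harmonic, and $|\Psi|^2\le v$. Then*
$$\Big|\sum_jw_j\Psi(j)\Big|^2\le4v(1).$$

We apply the lemma to the characteristic function of a bin average.

**Theorem 3.2.** *Let $0\le\theta\le1$. Suppose Assumption 1 holds, together with Assumption 3 if $\theta<1$. For $\Delta>0$, put $t_j=j^{1-\theta}\Delta$. Then, for every $r\ge1$ and real $\omega$,*
$$\Big|\sum_{j=r+1}^{2r}w_jEe^{i\omega\bar X_{t_j}}-Ee^{i\omega X(0)}\Big|^2\le8L\Delta\omega^2.$$

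The right side does not depend on $r$. Every bin used has width at least $r^{1-\theta}\Delta$, yet the bias bound is that of a bin of width $\Delta$. The price is the size of the weights, which limits $r$ to a multiple of $\log T$.

### 3.2. The estimator

Define
$$\varepsilon_\theta=\frac1{\log T}\log\bigg[1+\Big\{\frac{(\log T)^{2+\theta}}{\mu}\Big\}^{1/4}\bigg].\tag{3.2}$$
From now on we work in the range
$$T\ge T_0,\qquad1\le\mu\le T^H,\qquad0\le\theta\le1,\tag{3.3}$$
where $T_0=T_0(L,K,H)$ is sufficiently large. Set
$$a=H/1000,\qquad\Omega=a/\varepsilon_\theta,\qquad\Delta=\Omega^{-2},\qquad r=\lceil\min(\Omega,a\log T)\rceil.$$

If $M$ is Poisson with mean $\nu x$, then $E(1+i\omega/\nu)^M=e^{i\omega x}$. This is the classical device for inverting photon counts [Wolf and Mehta (1964)], and we use a truncated version of it. Let $\mathcal I_j$ consist of the first $\lfloor T/t_j\rfloor$ consecutive bins of width $t_j=j^{1-\theta}\Delta$, and put $\nu_j=\mu t_j$. For $I\in\mathcal I_j$, let
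$$Y_I(\omega)=\operatorname{Re}\big\{(1+i\omega/\nu_j)^{N(I)}\big\}\,1\{N(I)\le8(\nu_j+\Omega)\}.$$
We estimate $\varphi(\omega)=E\cos(\omega X(0))$ by
$$\hat\varphi(\omega)=\sum_{j=r+1}^{2r}\frac{w_j}{|\mathcal I_j|}\sum_{I\in\mathcal I_j}Y_I(\omega).$$
Our estimate $\hat F_\theta(x)$ is
$$x+2\sum_{1\le n\le\Omega/\pi}\hat\varphi(\pi n)\frac{\sin(\pi nx)}{\pi n},\tag{3.4}$$
clipped to $[0,1]$.

**Theorem 3.3.** *There is $A=A(L,K,H)$ such that, in the range (3.3) and for every $X\in\mathcal P_\theta$,*
$$P(\|\hat F_\theta-F\|^2>A\varepsilon_\theta)\lesssim(\log T)^2T^{-3H/10},\qquad E\|\hat F_\theta-F\|^2\lesssim\varepsilon_\theta.$$

For large $\mu$, the rate has a simple heuristic explanation. Deconvolving bins of width $t$ resolves levels down to $(\mu t\log T)^{-1/2}$. Averaging blurs them by $t^{1/2}$, and Theorem 3.2 reduces the blur to $\{t/(\log T)^{1-\theta}\}^{1/2}$. The two errors balance at $\{\mu(\log T)^{2-\theta}\}^{-1/4}$.

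### 3.3. Practical consideration

*Unknown $\theta$.* One rarely knows whether a molecule is in equilibrium. The method of Lepski (1990) removes the need to know. Take the grid $\{0,1/n_0,\dots,1\}$ with $n_0=\lceil\log\log T\rceil$. Let $\hat\theta$ be the smallest grid point such that
$$\|\hat F_{\hat\theta}-\hat F_{\theta'}\|^2\le4A\varepsilon_{\theta'}\quad\text{for all grid points }\theta'\ge\hat\theta.$$
This rule uses $L,K,H$, but not $\theta$.

**Theorem 3.4.** *In the range (3.3), $\sup_{\mathcal P_\theta}E\|\hat F_{\hat\theta}-F\|^2\lesssim\varepsilon_\theta$, simultaneously for all $\theta\in[0,1]$.*

*Driven systems.* The parameter $\theta$ can also be bounded on physical grounds. The affinity of a cycle in a finite chain is the logarithm of the ratio of its forward and backward rate products. Let $\mathcal F$ be the largest affinity of a simple cycle. Ohga, Ito and Kolchinsky (2023, equation (3)) prove that, for real $u$ and $v$,
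$$|\langle Qu,v\rangle-\langle Qv,u\rangle|\le\frac{\mathcal F}{\pi}\sqrt{\langle Qu,u\rangle\langle Qv,v\rangle}.$$
Applying this to real and imaginary parts gives (2.1) with $\tan(\theta\pi/2)=\mathcal F/(2\pi)$. A bound on the chemical driving force therefore yields a bound on the statistical risk.

*Comparison with existing methods.* Palo et al. (2000) use histograms at several bin widths to fit a parametric model. The weights (3.1) involve no kinetic parameters. Van Es, Spreij and van Zanten (2003) and Maillet and Szymanski (2024) estimate the smooth invariant density of a noisily observed process. Here $F$ may have atoms, and the only smoothness used is in the bin width. Blaschke products are a classical tool for recovering bounded analytic functions [Osipenko (1976)]. What we add is their application to bin averages through the hidden semigroup, and a proof that the resulting gain is the best possible.

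*Connection with classical mixtures.* A gain of $\sqrt{\log n}$ over the plug-in estimate is known for $n$ independent binomial counts [Vinayak et al. (2019)]. The first factor $\log T$ in our rate has the same origin. The further factor $(\log T)^{1-\theta}$ comes from the dynamics and has no counterpart in that setting.

## 4. The limit of resolution

Call a distribution *peaked* if it has an atom of mass at least $1/4$. Call it *$\delta$-diffuse* if every closed interval of length $\delta$ has mass at most $1/8$.

**Theorem 4.1.** *There is $c=c(L)>0$ such that, in the range (3.3), $\mathcal P_\theta$ contains two processes $X_0,X_1$ with the following properties.*

1. *$X_0$ takes $O(\log T)$ values, and its marginal distribution is peaked.*
2. *The marginal distribution of $X_1$ has a density and is $c\varepsilon_\theta$-diffuse.*
3. *The two processes have the same mean and the same ACF.*
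4. *The laws of their Cox processes on $[0,T]$ are within $1/T$ in total variation.*

*For $\theta=0$, both are reversible Markov jump processes whose ACF is a single exponential.*

Both processes are functions of Markov processes, even when $\theta=1$. The hidden Markov structure alone therefore brings no improvement. Combining Theorems 3.3 and 4.1 gives our main result.

**Theorem 4.2.** *Uniformly in the range (3.3),*
$$\inf_{\hat F}\sup_{\mathcal P_\theta}E\|\hat F-F\|^2\asymp\varepsilon_\theta,$$
*where the infimum is over all estimators based on the arrival times. In particular, the minimax MISE has order*
$$\{\mu(\log T)^{2-\theta}\}^{-1/4}\qquad\text{if }(\log T)^{2+\theta}\le\mu\le T^H,$$
*and order $\log\log T/\log T$ if $\mu$ is fixed and $T\to\infty$.*

Detailed balance thus improves the order at large arrival rates, but not at a fixed rate. The same scale governs the choice between a discrete level and a continuum.

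**Corollary 4.3.** *In the range (3.3), consider testing "peaked" against "$\delta$-diffuse" within $\mathcal P_\theta$. If $\delta>1024A\varepsilon_\theta$, there is a test whose error probabilities tend to zero uniformly as $T\to\infty$. If $\delta\le c\varepsilon_\theta$, the two maximal error probabilities of any test sum to at least $1-1/T$.*

## 5. Conclusion

For bounded stationary rates with at most a linear cusp and polynomially decaying dependence, we have determined the order of accuracy with which a photon record reveals the distribution of the rate, for $1\le\mu\le T^H$. At large arrival rates, the exponent of $\log T$ is an affine function of the sector angle of the hidden dynamics.

These are worst-case results, and the least favorable processes change with $\mu$ and $T$. Our constants were chosen to simplify the proofs and are too conservative for direct use on data. We have not studied the estimator numerically. Unbounded rates, including uncapped log Gaussian rates, are not covered. It also remains open whether the upper bounds hold in the stronger Wasserstein loss $\int|\hat F-F|$.

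## Appendix: Technical proofs

Throughout, write
$$k=\log T,\qquad D=k^{2+\theta}/\mu,\qquad\ell=\log(1+D^{1/4}),\qquad\ell_+=\max(1,\ell).$$
Then $\varepsilon_\theta=\ell/k$, and in the range (3.3),
$$\frac{T^{-H/4}}{2k}\le\varepsilon_\theta\le\frac{\log(1+k^{3/4})}k.\tag{A.1}$$

### Proof of Proposition 2.1

In this proof constants may depend on $f$. Let $G$ be the distribution function of $\hat\lambda_h(T/2)/\mu$. By stationarity $E\tilde F_h=G$, so the risk is at least $\|G-F\|^2$. Put $\delta=\min(1/2,\sqrt L)\mu^{-1/4}$ and $\tau=\delta^2/L\le1$.

First let $X$ be the symmetric two-state chain on $1/2\pm\delta$ with $C(t)=\delta^2e^{-|t|/\tau}$. It belongs to $\mathcal P_0$, and
$$\operatorname{var}(\hat\lambda_h/\mu)\le\frac{\int f^2}{h}\Big(\frac1{2\mu}+2\delta^2\tau\Big)\le\frac{A_0\delta^4}h$$
for some $A_0=A_0(f,L)$. If $h\ge16A_0\delta^2$, Chebyshev's inequality gives $G(1/2-\delta/2)\le1/4$. Since $F=1/2$ on $[1/2-\delta,1/2-\delta/2]$, the risk is at least $\delta/32$.

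If $h<16A_0\delta^2$, take $X\equiv1/2$ instead. When $\mu h<1$, we have $P(\hat\lambda_h=0)\ge e^{-b}$, and the risk is at least $e^{-2b}/2$. When $\mu h\ge1$, the variable $\hat\lambda_h/\mu-1/2$ has variance $s^2=\int f^2/(2\mu h)\gtrsim\delta^2$. Its fourth moment is $3s^4+\int f^4/\{2(\mu h)^3\}\lesssim s^4$. By the Paley–Zygmund inequality, its absolute value exceeds $s/2$ with probability bounded below. Hence $\|G-F\|^2\gtrsim\min(s,1)\gtrsim\delta$. ∎

### Proof of Lemma 3.1

Let
$$B(\zeta)=\prod_{p=r+1}^{2r}\frac{p+\zeta}{p-\zeta},\qquad R(\zeta)=\frac{B(\zeta)}{(1+\zeta)^2}.$$
The residue of $R$ is $-q_j$ at $j$ and $B'(-1)$ at $-1$. The residues sum to zero because $R=O(|\zeta|^{-2})$ at infinity. Hence
$$\sum_jq_j=B'(-1)=\frac{r+1}{2(2r+1)}\sum_{p=r+1}^{2r}\Big(\frac1{p-1}+\frac1{p+1}\Big)\ge\frac14.$$
Moreover,
$$\sum_j|q_j|\le\frac2r\sum_j\frac{(4r)^{r-1}}{(j-r-1)!\,(2r-j)!}=\frac{2(8r)^{r-1}}{r!}\le\frac{(8e)^r}{4r}.$$
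It follows that $\sum_j|w_j|\le(8e)^r\le e^{4r}$.

For $\delta>0$, integrate $\Psi(\zeta+\delta)R(\zeta)$ around large half-discs in the right half-plane. The integral over the arc tends to zero, and $|R(iy)|=(1+y^2)^{-1}$. Therefore
$$\Big|\sum_jq_j\Psi(j+\delta)\Big|\le\frac12\int_{\mathbb R}\frac{|\Psi(\delta+iy)|}{\pi(1+y^2)}\,dy\le\frac12\,v(1+\delta)^{1/2}.$$
The last step uses the Cauchy–Schwarz inequality and the Poisson integral formula for $v$. Let $\delta\downarrow0$ and divide by $\sum_jq_j$. ∎

### Proof of Theorem 3.2

Assumption 1 says that $E(X(t)-X(s))^2\le2L|t-s|$. If $\theta=1$, every $t_j$ equals $\Delta$, and the left side is at most $\omega^2E(\bar X_\Delta-X(0))^2\le2L\Delta\omega^2$.

Suppose $\theta<1$ and fix $n\ge1$. Let $M_n$ denote multiplication by $e^{i\omega g/n}$, and put
$$u_n(z)=(P_{z/n}M_n)^n1,\qquad z\in\Sigma_\theta.$$
This is a holomorphic $L^2(\Pi)$-valued function of norm at most 1. For real $t>0$, the Markov property gives
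$$u_n(t)(Z(0))=E\big\{e^{i\omega\bar X^{(n)}_t}\mid Z(0)\big\},\qquad\bar X_t^{(n)}=\frac1n\sum_{p=1}^nX(pt/n).$$

The map $\zeta\mapsto\Delta\zeta^{1-\theta}$ sends the right half-plane onto $\Sigma_\theta$. Define
$$\Psi(\zeta)=\int\{u_n(\Delta\zeta^{1-\theta})-e^{i\omega g}\}\,d\Pi,\qquad v(\zeta)=2-2\operatorname{Re}\int u_n(\Delta\zeta^{1-\theta})e^{-i\omega g}\,d\Pi.$$
Then $\Psi$ is holomorphic and $v$ is bounded and harmonic. Since $u_n$ has norm at most 1,
$$|\Psi(\zeta)|^2\le\int|u_n(\Delta\zeta^{1-\theta})-e^{i\omega g}|^2\,d\Pi\le v(\zeta).$$
Also,
$$v(1)=2E\big[1-\cos\{\omega(\bar X^{(n)}_\Delta-X(0))\}\big]\le2L\Delta\omega^2.$$
Lemma 3.1 now gives the claim with $\bar X^{(n)}_{t_j}$ in place of $\bar X_{t_j}$. Finally let $n\to\infty$, using $E(\bar X_t^{(n)}-\bar X_t)^2\le2Lt/n$. ∎

### Proof of Theorem 3.3

By (A.1) we may assume $\Omega\ge3$, so that $t_j\le2r\Delta\le1$. Let $1\le\omega\le\Omega$ and $I\in\mathcal I_j$.

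*Truncation.* Given $X$, the count $N(I)$ is Poisson with mean $\nu_j\bar X_I$. With $J=8(\nu_j+\Omega)$,
$$|E\{Y_I(\omega)\mid X\}-\cos(\omega\bar X_I)|\le\sum_{n>J}\frac{(\nu_j+\Omega)^n}{n!}\le e^{-J+e(\nu_j+\Omega)}\le e^{-5\Omega}.\tag{A.2}$$

*Size of the summands.* Put $y=\Omega/\nu_j$. Then
$$Y_I^2\le\exp\{8\Omega(1+1/y)\log(1+y^2)\}\le\exp\{32\Omega\log(1+y)\}.$$
Since $\Omega=ak/\ell$ and $r\ge ak/\ell_+$,
$$y\le\frac{\Omega^3}{\mu r^{1-\theta}}\le\frac{D\ell_+}{\ell^3}.$$
If $D\le1$, then $\ell_+=1$ and $D^{1/4}\le\ell/\log2$, so $y\le5\ell$. If $D\ge1$, then $\ell\ge\log2$ and $y\le4D$, so $\log(1+y)\le\log4+\log(1+D)\le6\ell$. In both cases,
$$Y_I^2\le e^{192\Omega\ell}=T^{192a}.\tag{A.3}$$
Lemma 3.1 and the choice of $r$ also give
$$\sum_j|w_j|\le e^4\min(e^{4\Omega},T^{4a}).\tag{A.4}$$

*Bias and variance.* Write $\hat\varphi(\omega)-\varphi(\omega)=\beta(\omega)+\eta(\omega)$, where
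$$\eta(\omega)=\sum_j\frac{w_j}{|\mathcal I_j|}\sum_{I\in\mathcal I_j}\Big[\{Y_I-E(Y_I\mid X)\}+\{\cos(\omega\bar X_I)-E\cos(\omega\bar X_I)\}\Big].$$
By Theorem 3.2, (A.2) and (A.4), almost surely
$$|\beta(\omega)|\le\sqrt{8L}\,\omega/\Omega+e^{4-\Omega}\lesssim\omega/\Omega.$$

For fixed $j$, the counts are independent given $X$, and $|\mathcal I_j|\ge T/(2t_j)\ge T/2$. By (A.3), the average of the first terms in braces has second moment at most $2T^{192a-1}$.

Each bin has $O(1/t_j)$ bins within distance 1. Applying Assumption 2 to the remaining pairs shows that the average of the second terms has variance
$$\lesssim\frac{\omega^2}{T}\Big(1+\int_0^Ts^{-H}\,ds\Big)\lesssim\omega^2T^{-H}.$$
Minkowski's inequality and (A.4) then yield
$$E\eta(\omega)^2\lesssim\omega^2T^{200a-H}=\omega^2T^{-4H/5}.$$

*Inversion.* Direct integration gives
$$\int_0^1(F(x)-x)\sin(\pi nx)\,dx=\frac{\varphi(\pi n)}{\pi n}.$$
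Clipping does not increase the error, so Parseval's identity implies
$$\|\hat F_\theta-F\|^2\le2\sum_{\pi n\le\Omega}\frac{\{\beta(\pi n)+\eta(\pi n)\}^2}{(\pi n)^2}+2\sum_{\pi n>\Omega}\frac1{(\pi n)^2}\le A_1\varepsilon_\theta+\Xi.$$
Here $A_1=A_1(L,H)$, and $\Xi=4\sum_{\pi n\le\Omega}\eta(\pi n)^2/(\pi n)^2$ satisfies $E\Xi\lesssim\Omega T^{-4H/5}$. By Markov's inequality and (A.1),
$$P(\Xi>\varepsilon_\theta)\lesssim\varepsilon_\theta^{-2}T^{-4H/5}\lesssim k^2T^{-3H/10}.$$
This proves the first assertion with $A=A_1+1$. The second follows because the loss is at most 1 and $k^2T^{-3H/10}\lesssim\varepsilon_\theta$. ∎

### Proof of Theorem 3.4

Let $\theta^*$ be the smallest grid point not below $\theta$. Since $k^{1/n_0}\le e$, we have $\varepsilon_{\theta^*}\le e^{1/4}\varepsilon_\theta$.

The classes are nested, so Theorem 3.3 applies at every grid point $\theta'\ge\theta^*$. Outside an event of probability $\lesssim k^3T^{-3H/10}\lesssim\varepsilon_\theta$, all these estimates satisfy $\|\hat F_{\theta'}-F\|^2\le A\varepsilon_{\theta'}$. In that case $\hat\theta\le\theta^*$, and the triangle inequality gives $\|\hat F_{\hat\theta}-F\|^2\le9A\varepsilon_{\theta^*}$. On the exceptional event the loss is at most 1. ∎

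### Proof of Theorem 4.1

An integer $m\ge20$ and a number $0<d\le1/2$ will be chosen in Step 5.

*Step 1: two distributions of levels.* The Jackson kernel
$$\mathcal J(u)=\frac1\kappa\Big\{\frac{\sin(mu/2)}{\sin(u/2)}\Big\}^4,\qquad\kappa=\frac{m(2m^2+1)}3,$$
is a trigonometric polynomial of degree $2m-2$. Its mean is 1 and its maximum is at most $3m/2$. Let $U_1$ have density $\mathcal J/(2\pi)$ on the circle. Let $U_0$ put mass $\mathcal J(u)/(4m)$ on each of the $4m$ multiples $u$ of $2\pi/(4m)$.

This grid integrates trigonometric polynomials of degree less than $4m$ exactly. Thus the masses sum to 1, and $\sin U_0$ and $\sin U_1$ share their first $2m$ moments. By $\sin^2u\le4\sin^2(u/2)$ and Fejér's integral, their second moment is at most $4m/\kappa\le6/m^2$.

The variable $\sin U_0$ has an atom at zero of mass at least $m^3/(4\kappa)\ge1/4$. The density of $\sin U_1$ is at most $m$ on $[-1/2,1/2]$, and its mass outside that interval is at most $24/m^2\le1/16$. It is therefore $1/(16m)$-diffuse.

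Let $F_i$ be the law of $1/2+d\sin U_i$. Then $F_0$ is peaked and has at most $2m+1$ atoms, while $F_1$ is $d/(16m)$-diffuse.

*Step 2: Poisson mixtures.* Let $\mathrm{TV}_\nu$ be the total variation distance between the mixtures of $\operatorname{Poisson}(\nu x)$ under $F_0$ and $F_1$. We claim that
$$\mathrm{TV}_\nu\le(e\nu d^2/m)^m.\tag{A.5}$$
This is a standard moment-matching bound [Wu and Yang (2016); Jiao, Han and Weissman (2018)], and we include its proof.

The likelihood ratios of $\operatorname{Poisson}(\nu x)$ and $\operatorname{Poisson}(\nu x')$ with respect to $\operatorname{Poisson}(\nu/2)$ have inner product $\exp\{2\nu(x-\frac12)(x'-\frac12)\}$. With $y=2\nu d^2$, the Cauchy–Schwarz inequality gives
$$4\,\mathrm{TV}_\nu^2\le\sum_{n\ge0}\frac{(2\nu)^n}{n!}\Big\{\int(x-\tfrac12)^n\,d(F_0-F_1)\Big\}^2\le4\sum_{n\ge2m}\frac{y^n}{n!}.$$
For $y\le2m$, the last sum is at most $(y/2m)^{2m}e^{2m}$, which gives (A.5). For $y>2m$, (A.5) is trivial.

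*Step 3: the dynamics.* For $0<\theta\le1$, let $S_\theta$ be the subordinator with $Ee^{-sS_\theta(t)}=e^{-ts^\theta}$, so that $S_1(t)=t$. Put $S_0\equiv0$. Let $S$ be the sum of $S_\theta$ and an independent compound Poisson process with rate 1 and jumps uniform on $[1,2]$.

Take $U$ uniform on $[0,1)$ and labels $\xi_0,\xi_1,\dots$ with law $F_i$, independent of one another and of $S$. Define
$$\tau=\frac{18d^2}{Lm^2},\qquad V(t)=U+S(t/\tau),\qquad X_i(t)=\xi_{\lfloor V(t)\rfloor}.$$
The clock $V$ never returns to a unit cell that it has left. Hence $Z(t)=(V(t)\bmod1,X_i(t))$ is a stationary Markov process with invariant law $\Pi=\mathrm{Leb}\otimes F_i$.

The ACF is $C(t)=\operatorname{var}(\xi_0)P(V(t)<1)$, which proves property 3. Using $\min(1,x)\le2(1-e^{-x})$, we get
$$P(V(t)\ge1)\le t/\tau+E\min\{1,S_\theta(t/\tau)\}\le3t/\tau.$$
Since $\operatorname{var}(\xi_0)\le6d^2/m^2$, Assumption 1 follows.

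To check the other assumptions, put $\psi(y)=(-\mathrm iy)^\theta$ for $\theta>0$, where $\mathrm i=\sqrt{-1}$, and $\psi=0$ for $\theta=0$. Split $L^2(\Pi)$ into two orthogonal subspaces, each invariant under $P_t$.

- The first consists of functions of the clock position $v$ alone. Here $P_t$ fixes constants and multiplies the mode $e^{2\pi\mathrm inv}$, $n\ne0$, by $\exp\{-t(1+\psi(2\pi n))/\tau\}$.
- The second consists of functions with $\int u(v,x)F_i(dx)=0$ for almost every $v$. A fresh label contributes zero, so
$$P_tu(v,x)=e^{-t/\tau}E\big[u(v+S_\theta(t/\tau),x);\ v+S_\theta(t/\tau)<1\big].$$
That is, $P_t$ extends $u(\cdot,x)$ by zero to $\mathbb R$, applies the Fourier multiplier $\exp\{-t(1+\psi)/\tau\}$, and restricts the result to $[0,1)$.

The values of $\psi$ lie in the closed sector of half-angle $\theta\pi/2$. For $\theta<1$, replacing $t$ by $z\in\Sigma_\theta$ therefore gives holomorphic contractions on both subspaces. This is Assumption 3.

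For every $\theta\in[0,1]$, the same formulas show that $P_t$ has norm at most $e^{-t/\tau}$ on functions of mean zero. By the Markov property, the covariance in Assumption 2 is at most $e^{-s/\tau}$ in absolute value. Assumption 2 thus holds whenever $\tau\le1$.

When $\theta=0$, the level is simply redrawn from $F_i$ at rate $1/\tau$. This is a reversible jump process with $C(t)=C(0)e^{-|t|/\tau}$.

*Step 4: distance between the records.* The clock has the same law in both models, so we may condition on it. Let $s_n$ be the time spent in cell $n$ during $[0,T]$. Arrivals in different cells are independent, and within a cell they are uniform given their number. By (A.5), the total variation distance $\mathrm{TV}$ between the two Cox processes satisfies
$$\mathrm{TV}\le(e\mu d^2/m)^m\,E\sum_ns_n^m.$$

Let $\varrho(t)$ be the time remaining at $t$ until the clock leaves its cell. Then
$$\sum_ns_n^m\le m\int_0^T\varrho(t)^{m-1}\,dt.$$
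By independent increments, $\varrho(t)$ is stochastically at most $\tau\sigma$, where $\sigma=\inf\{t:S(t)\ge1\}$. For integers $p\ge1$,
$$E\sigma^p\le\frac{p!}{\Gamma(1+\theta p)}\le(ep^{1-\theta})^p.\tag{A.6}$$

For $0<\theta<1$, the middle term is the $p$th moment of the passage time of $S_\theta$ over 1 [Bingham (1971)], and $S\ge S_\theta$. For $\theta=0$ the variable $\sigma$ is standard exponential, and for $\theta=1$ it is at most 1. This proves the first inequality. The second follows from $p!\le p^p$, $\Gamma(1+x)\ge(x/e)^x$ and $(e/\theta)^\theta\le e$.

Taking $p=m-1$ in (A.6), we obtain
$$\mathrm{TV}\le\frac{mT}\tau\Big(\frac{18e^2}L\cdot\frac{\mu d^4}{m^{2+\theta}}\Big)^m.\tag{A.7}$$

*Step 5: parameters.* Choose
$$m=\lceil4k/\ell_+\rceil,\qquad d=d_0\min(1,D^{1/4}).$$
By (A.1), $m\to\infty$ uniformly as $T\to\infty$. Hence $m\ge20$ and $\tau\le1$ for $T\ge T_0$. Furthermore,
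$$\frac{\mu d^4}{m^{2+\theta}}\le d_0^4\,\ell_+^3\min(1,1/D)\le A_2d_0^4e^{-\ell_+}$$
for an absolute constant $A_2$. The last step uses $\ell_+=1$ when $D\le1$, and $1/D\le16e^{-4\ell}$ when $D\ge1$.

Fix $d_0=d_0(L)\le1/2$ so small that the base of the power in (A.7) is at most $e^{-\ell_+}$. Since $m/\tau\lesssim k^3\mu^{1/2}$,
$$\mathrm{TV}\le(m/\tau)T^{-3}\le1/T$$
for $T\ge T_0$. Finally, $m=O(\log T)$ and
$$\frac dm\ge\frac{d_0\min(1,D^{1/4})\,\ell_+}{5k}\ge\frac{d_0}5\,\varepsilon_\theta.$$
Step 1 now gives properties 1 and 2 with $c=d_0/80$. ∎

### Proofs of Theorem 4.2 and Corollary 4.3

Let $F$ and $G$ be distributions on $[0,1]$. Suppose $F$ has an atom of mass at least $1/4$ at $x_0$ and $G$ is $\delta$-diffuse. For $0<s\le\delta/2$,
$$(F-G)(x_0+s)-(F-G)(x_0-s)\ge1/8.$$
The squares of these two values therefore sum to at least $1/128$. Since $F-G$ vanishes outside $[0,1]$, integration in $s$ gives
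$$\|F-G\|^2\ge\delta/256.\tag{A.8}$$

Apply (A.8) to the pair in Theorem 4.1. No estimate can be at squared distance less than $c\varepsilon_\theta/1024$ from both $F_0$ and $F_1$. By property 4, the loss is at least $c\varepsilon_\theta/1024$ with probability at least $(1-1/T)/2$ under one of the two models. Together with Theorem 3.3, this proves Theorem 4.2. The two special cases follow from (3.2).

For the corollary, declare "peaked" when $\hat F_\theta$ lies within squared distance $A\varepsilon_\theta$ of the set of peaked distributions. If $\delta>1024A\varepsilon_\theta$, then (A.8) shows that this decision is correct whenever $\|\hat F_\theta-F\|^2\le A\varepsilon_\theta$. Theorem 3.3 bounds the probability of the contrary event. If $\delta\le c\varepsilon_\theta$, the two processes of Theorem 4.1 belong to the respective hypotheses, and property 4 completes the proof. ∎
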